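# Division or Consensus: The Threshold for Competing Principals in a Rumor Graphon Game with Cheap Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Dayanıklı introduced a Stackelberg graphon game in which two principals advertise rival news and reward the rational agents who spread it. They observed numerically that competition divides the population. We study this claim as the cost $c$ of regulation tends to zero, assuming that agents lose interest in both news at the same rate and that the a priori bounds on policies are loose. The outcome is governed by $\kappa=BA^2\sqrt c$, where $A$ caps the agents' communication and $B$ scales their meeting intensities.

If $\kappa\to0$, then on every graphon the population splits in proportions set by the principals' costs alone. Suppose instead that $\kappa\to\infty$, that the network consists of finitely many internally linked communities, and that one news is more persuasive by a fixed margin, however small. Then that news takes over the interested population, for any fixed ratio of costs, and the spending of both principals vanishes. Neither principal can secure a takeover while $\kappa$ stays bounded. In the original model ($B=1$) the threshold is therefore $A\asymp c^{-1/4}$, and with myopic agents there is no such takeover for any $A$. The results hold on any fixed horizon, for all pure or mixed equilibria of the principals and all selections among the agents' equilibria. We also prove that equilibria exist in a relaxed, mixed sense.

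## I. Introduction

When two sponsors promote opposite accounts of an event, the public may end up divided according to what each can afford, or the more convincing account may prevail. Which of these happens is a basic question for media regulation. It is hard to answer when individuals are strategic, because they decide how much to talk, and a sponsor may pay them in a way that keeps them away from the other side.

Mean field games [1] and graphon games [2], [3] describe such populations, and a finite state theory is developed in [4]. Rumor models go back to Daley and Kendall [5]. The SKIR variant of [6] was turned into a graphon game in [7], and Liu and Dayanıklı [8] added principals to it. With one principal, they proved that the agents have an equilibrium on short horizons. With two, they defined an equilibrium of the principals and found strong opinion divisions in computations. They left its analysis open.

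Existing theory does not determine the outcome of this game. Leader–follower graphon games have been solved in the linear-quadratic case with one leader [9], and the two-leader mean field model of [10] is static. Competition over networks is studied in [11], [12], campaign technology is weighed against budgets in [13], and coexistence of conflicting rumors is analyzed in [14]. In these last four works individuals follow a prescribed updating rule, so a principal cannot change how they choose to communicate.

We make three contributions, under the assumptions of Section III.

1. We show that mixed equilibria of the principals exist on every horizon, for a suitable selection among relaxed equilibria of the agents (Theorem 1).
2. We locate the transition between division and consensus for cheap regulation (Theorem 2). This is the main result. Below the threshold, costs decide the shares and persuasiveness plays no role. Above it, on networks with communities, persuasiveness decides and the cost ratio plays no role.
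3. We identify what causes the consensus (Theorem 3). It disappears if the two news have the same constant persuasiveness. For $B=1$, it also disappears if agents are myopic.

The consensus regime is the difficult one. It is not a small perturbation of a solvable game, and we have no uniqueness or monotonicity for the agents' equilibria. Rewarding one's supporters can silence them, since each conversation risks their conversion and the loss of the reward. The rival can silence her own supporters on purpose, by promising them later payments. We control both effects by two a priori estimates that hold in every equilibrium (Lemma 1).

The other ingredients are classical. The limit below the threshold is a Lanchester advertising model [15] whose shares are those of a Tullock contest [16]. The existence proof uses relaxation, as is usual for mean field games [17], and the sharing rules of Simon and Zame [18].

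Section II gives the model. Section III states the results and proves all but the consensus statement, which is proved in Section IV. Section V applies them to the networks of [8], and Section VI concludes.

## II. Duo-Principal Model

### A. Minor Agents' Model

**States and transitions.** Agents are indexed by $x\in[0,1]$ and linked by a symmetric measurable graphon $w$ with values in $[0,1]$. An agent is uninformed (S), spreads one of two news (K or I), or is uninterested (R). She chooses a communication level $\alpha\in[0,A]$, where $A\ge1$.

The principal who favors $e\in\{K,I\}$ chooses a policy $\lambda_e=(\phi_e,\psi_e)$, made of a reward and an advertising rate. Both are nonnegative functions of time. Given aggregates $Z_K,Z_I$, the rate matrix of agent $x$, in the order S, K, I, R, is

$$
Q=\begin{pmatrix}
\cdots& B\beta_S\alpha Z_K+\psi_K& B\beta_S\alpha Z_I+\psi_I&0\\
0&\cdots&B\beta_K\alpha Z_I+\psi_I&\mu\\
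0&B\beta_I\alpha Z_K+\psi_K&\cdots&\mu\\
\eta&0&0&\cdots
\end{pmatrix}.
$$

Rows sum to zero, and $\beta_S,\beta_K,\beta_I,\mu,\eta$ may depend on $x$. The factor $B\ge1$ measures the speed of the platform. For $B=1$ this is the model of [8] with $\mu_K=\mu_I=\mu$, an equality that holds in both experiments there.

**Game setup.** On the horizon $[0,T]$, the value function $u$ and the state distribution $p$ of agent $x$ solve

$$
\begin{aligned}
-\dot u_e&=\min_{\alpha\in[0,A]}\Big\{\tfrac12(1-\alpha)^2-\phi_K\alpha\mathbf 1_{e=K}-\phi_I\alpha\mathbf 1_{e=I}+(Qu)_e\Big\},& u(T)&=0,\\
\dot p&=pQ,& p(0)&=p_0^x.
\end{aligned}\tag{1}
$$

In the second line, row $e$ of $Q$ is evaluated at the minimizer $\alpha_e$. A graphon game Nash equilibrium (GGNE) is a solution with $Z_e=W(\alpha_ep_e)$ for $e=K,I$, where $Wh(x)=\int w(x,y)h(y)\,dy$.

Since $\alpha$ depends on $Z$, this last condition is a fixed point problem at each instant, and it may have several solutions. We allow the population to alternate rapidly among them. Let $\Xi$ be the set of measurable maps $\xi=(\xi_K,\xi_I):[0,1]\to[0,A]^2$, with the weak-* topology. Call $\xi$ *consistent* at time $t$ if the aggregates $Z_e=W\xi_e$ lead to $\alpha_ep_e=\xi_e$ for $e=K,I$.

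**Definition 1.** A *relaxed GGNE* is a triple $(u,p,\nu)$ with two properties. The family $(\nu_t)$ is a measurable family of probability measures on $\Xi$, concentrated on consistent elements for almost every $t$. The pair $(u,p)$ solves (1) with the right-hand sides averaged over $\nu_t$.

Every GGNE is a relaxed GGNE with Dirac measures $\nu_t$, so all our estimates apply to ordinary GGNEs.

### B. Principals' Problem

Let $\Lambda_M$ be the set of policies whose components take values in $[0,M]$ and are $M$-Lipschitz. Let $\Lambda_\infty$ be the union of these sets. Write $P_e(t)=\int p_e\,dx$, and let $\|\cdot\|$ be the norm of $L^2(0,T)$. Define the margin and the spending by

$$
\mathcal D=\int_0^T(P_K-P_I)\,dt,\qquad \mathcal S_e=c_e\|\lambda_e\|^2 .
$$

Principal K minimizes $\mathcal S_K-\mathcal D$, and principal I minimizes $\mathcal S_I+\mathcal D$. Any two positive cost coefficients can be written uniquely as

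$$
c_K=c/\pi_K^2,\qquad c_I=c/\pi_I^2,\qquad \pi_K,\pi_I>0,\quad \pi_K+\pi_I=1 .
$$

Letting $c\to0$ is equivalent to raising the stakes for both principals.

**Definition 2.** A *selection rule* assigns to each pair of policies, in a Borel way, a probability distribution on its relaxed GGNEs. Given such a rule, a *mixed duo-principal Stackelberg graphon game equilibrium* (DSGE) is a pair of independent random policies in $\Lambda_M$ from which neither principal can deviate and lower her expected cost.

Deterministic policies, which are those considered in [8], are a special case. The symbol $\mathbb E$ averages over the policies and the selection.

## III. Main Theoretical Results

We fix the *data* $T,w,\beta_S,\beta_K,\beta_I,\mu,\eta,p_0,\pi_K$ and let $c\in(0,1]$ and $A,B\ge1$ vary. The letter $C$ denotes positive constants that depend only on the data. Set

$$
\varepsilon=\sqrt c,\qquad \kappa=BA^2\sqrt c .
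$$

Thus $\kappa$ compares the top speed $BA^2$ of word of mouth with the advertising rate $1/\varepsilon$ that a principal can afford.

**Assumption 1.**

(i) The coefficients are measurable, $\beta_S$ is bounded and nonnegative, $0\le\mu\le\bar\mu$, $0\le\eta\le\bar\eta$, and $0<\underline\beta\le\beta_K,\beta_I\le\bar\beta$. Also $p_0^x(R)<1$ for almost every $x$.

(ii) The policy bound is loose: $C_0(AB)^3c^{-3/2}\le M\le\infty$, for a sufficiently large $C_0$ depending only on the data.

Part (ii) serves only to make the explicit policies used below admissible. The next assumption is needed only for consensus.

**Assumption 2.**

(i) News K is more persuasive: $\beta_I\ge(1+\gamma)\beta_K$ for some constant $\gamma>0$.

(ii) There are a partition of $[0,1]$ into communities $G_1,\dots,G_n$ of positive measure and a measurable $\omega:[0,1]\to(0,1]$ such that $w(x,y)\ge\omega(x)\omega(y)$ whenever $x$ and $y$ lie in the same community.

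Nothing is required between communities. Part (ii) covers $w(x,y)=xy$, all piecewise constant graphons with positive diagonal blocks, and all continuous graphons that are positive on the diagonal. It excludes bipartite graphons.

**Theorem 1 (Existence).** *Under Assumption 1(i), every pair of policies in $\Lambda_\infty$ has a relaxed GGNE. If $M<\infty$, there is a selection rule under which a mixed DSGE exists.*

*Proof.* **Step 1.** Fix $M<\infty$. The set $\Xi$ is convex, compact and metrizable, with a metric $d$. The same is true of the set $\mathcal Y$ of measures $dt\,\nu_t(d\xi)$.

Take $\lambda\in\Lambda_M^2$ and $\nu\in\mathcal Y$. For each $x$, the averaged backward equation in (1) is globally Lipschitz in $u$, and the forward equation is then linear. So there is a unique solution, bounded uniformly in $x,\lambda,\nu$. The right-hand sides are continuous in $\xi$, because $\xi\mapsto W\xi(x)$ is. By the Arzelà–Ascoli theorem and uniqueness, the solution for each $x$ depends continuously on $(\lambda,\nu)$, uniformly in time. By dominated convergence,

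$$
\mathcal T(\lambda,\nu,t,\xi)=(\alpha_Kp_K,\alpha_Ip_I)\in\Xi
$$

is jointly continuous, and so is $\mathcal D(\lambda,\nu)$.

**Step 2.** Let $\Gamma(\lambda,\nu)$ be the set of $\nu'\in\mathcal Y$ with $\int d(\xi,\mathcal T(\lambda,\nu,t,\xi))\,d\nu'=0$. It is convex. It is nonempty by the Schauder–Tychonoff theorem at each $t$ and measurable selection. Its graph is closed by Step 1. The Kakutani–Fan–Glicksberg theorem gives $\nu\in\Gamma(\lambda,\nu)$, which is a relaxed GGNE.

**Step 3.** We use the theorem of Simon and Zame [18]. It states that if the strategy spaces are compact metric, and the payoff correspondence is bounded and upper hemicontinuous with nonempty compact convex values, then some Borel selection of the correspondence has a mixed Nash equilibrium.

The set $\{(\lambda,\nu):\nu\in\Gamma(\lambda,\nu)\}$ is compact, so the theorem applies to the convex hull of the cost pairs of relaxed GGNEs. A point of this hull is the expected cost of a lottery between one equilibrium with the largest margin and one with the smallest. These two can be chosen in a Borel way, since they range over Borel sets with nonempty compact sections. ∎

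To state the main result, let $m^x$ solve

$$
\dot m^x=-\mu m^x+\eta(1-m^x),\qquad m^x(0)=1-p_0^x(R).
$$

Put $m(t)=\int m^x(t)\,dx$ and $\bar m=\int_0^Tm\,dt$. The function $m$ is Lipschitz and bounded away from zero. It is the mass that would be spreading news if uninformed agents were recruited at once. We will see that $|\mathcal D|\le\bar m$ always. We say that *news K takes over* along a sequence of equilibria if $\mathbb E\mathcal D\to\bar m$. Equivalently, $\mathbb E\int P_K\to\bar m$ and $\mathbb E\int P_I\to0$.

**Theorem 2 (Division and consensus).** *Under Assumption 1, the following hold for every selection rule and every mixed DSGE.*

*(i) (Division.) For $e=K,I$,*
$$
\mathbb E\int_0^T|P_e-\pi_em|\,dt+\mathbb E\,|\mathcal S_e-\pi_K\pi_I\bar m|\le C\sqrt\kappa .
$$

*(ii) (No takeover for bounded $\kappa$.)*
$$
|\mathbb E\mathcal D|\le\bar m-\frac1{C(1+\kappa)^2}.
$$

*(iii) (Consensus.) Suppose that Assumption 2 also holds. For each $\delta>0$ there are $\kappa_0,c_0>0$, depending only on $\delta$ and the data, such that $\kappa\ge\kappa_0$ and $c\le c_0$ imply*
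$$
(\bar m-\mathbb E\mathcal D)+\mathbb E\mathcal S_K+\mathbb E\mathcal S_I\le\delta .
$$

*In particular, under both assumptions and along any sequence with $c\to0$, news K takes over if and only if $\kappa\to\infty$.*

We use the following convention in the proofs. Differential relations are written for a fixed consistent $\xi$ and hold after averaging over $\nu_t$. Time integrals of quantities that depend on $\xi$ include this average. Since $u$ and $p$ do not depend on $\xi$, averaging commutes with the chain rule.

We abbreviate

$$
a=\psi_K,\qquad b=\psi_I,\qquad r_K=B\beta_K\alpha_KZ_I,\qquad r_I=B\beta_I\alpha_IZ_K .
$$

So $r_e\le\bar\beta BA^2$ is the rate of leaving state $e$ by word of mouth. The symmetry of $w$ gives

$$
\int\alpha_Kp_KZ_I\,dx=\int\alpha_Ip_IZ_K\,dx.\tag{2}
$$

*Proof of (i) and (ii).* **Step 1: mass balance.** Let $\chi(t)$ be the total flow out of state S. Since $\dot P_S\le\bar\eta-\chi$,

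$$
(a+b)P_S\le\chi,\qquad\int_0^T\chi\,dt\le1+\bar\eta T.\tag{3}
$$

The difference $q=1-p_R-m^x$ solves $\dot q=-(\mu+\eta)q+\mu p_S$ with $q(0)=0$. Hence $q\ge0$ and $\int q\,dt\le\int p_S\,dt$. As $p_K+p_I-m^x=q-p_S$, we obtain

$$
p_S+p_K+p_I\ge m^x,\qquad\int_0^T|P_K+P_I-m|\le2\int_0^TP_S,\tag{4}
$$

$$
2\int_0^TP_I\ \le\ \bar m-\mathcal D\ \le\ \int_0^T(2P_I+P_S).\tag{5}
$$

Symmetrically, $\bar m+\mathcal D\ge2\int P_K$. So $|\mathcal D|\le\bar m\le T$. Each principal can deviate to the zero policy, so in equilibrium

$$
\varepsilon^2\,\mathbb E\|\lambda_e\|^2\le\mathbb E\mathcal S_e\le2T.\tag{6}
$$

Finally,

$$
\dot P_K=a(1-P_R)-(a+b)P_K+E_K,\qquad \dot P_I=b(1-P_R)-(a+b)P_I+E_I.\tag{7}
$$

Here $E_K,E_I$ collect word of mouth and loss of interest, so that

$$
\varepsilon\Big(1+\int_0^T(|E_K|+|E_I|)\,dt\Big)\le C\kappa.\tag{8}
$$

**Step 2: a guarantee for each principal.** Let $\Phi=\mathcal D-\mathcal S_K+\mathcal S_I$. A principal does not affect her rival's spending, so K maximizes $\mathbb E\Phi$ and I minimizes it. Put

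$$
(a^*,b^*)=(\pi_K,\pi_I)\,\frac{\sqrt{\pi_K\pi_Im}}{\varepsilon},\qquad\lambda_K^*=(0,a^*),\quad\lambda_I^*=(0,b^*).
$$

Then $c_K(a^*)^2=c_I(b^*)^2=\pi_K\pi_Im$ and $c_Ia^*b^*=\pi_K^2m$. We claim that, for every $\lambda_I$ and every relaxed GGNE of $(\lambda_K^*,\lambda_I)$,

$$
\Phi\ge(\pi_K-\pi_I)\bar m+\tfrac12c_I\|\lambda_I-\lambda_I^*\|^2-C\kappa.\tag{9}
$$

Fix a small constant $x_0>0$. Let $h(0)=0$, $h'(P)=1/\max(P,x_0)$ and $\hat b=b^*P_Kh'(P_K)\in[0,b^*]$. By (4) and (7), $bP_K\ge a^*(m-P_K)-\dot P_K+E_K$. Therefore

$$
\begin{aligned}
c_Ib^2&=c_I(b-\hat b)^2+2c_Ib\hat b-c_I\hat b^2\\
&\ge c_I(b-\hat b)^2+2\pi_K^2m(m-P_K)h'(P_K)-\pi_K\pi_Im-2c_Ib^*h'(P_K)(\dot P_K-E_K).
\end{aligned}
$$

The function $c_Ib^*$ and its derivative are bounded by $C\varepsilon$. By integration by parts and (8), the integral of the last term is at most $C\kappa$ in absolute value. Using $\mathcal D\ge\int(2P_K-m)$, we get

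$$
\Phi\ge c_I\|\phi_I\|^2+c_I\|b-\hat b\|^2+\int_0^T\Theta\,dt-C\kappa,
$$

where $\Theta=2P_K-m-2\pi_K\pi_Im+2\pi_K^2m(m-P_K)h'(P_K)$. There are two cases.

- If $P_K\ge x_0$, then $\hat b=b^*$ and $\Theta=(\pi_K-\pi_I)m+2(P_K-\pi_Km)^2/P_K$.
- If $P_K<x_0$ and $x_0$ is small enough, then $\Theta\ge(\pi_K-\pi_I)m+1$, while $\tfrac12c_I(b-b^*)^2\le c_I(b-\hat b)^2+1$.

This proves (9). The symmetric bound holds when I plays $\lambda_I^*$.

**Step 3: proof of (i).** By (6) we may assume $\kappa\le1$. The equilibrium value of $\mathbb E\Phi$ is at least its value after K deviates to $\lambda_K^*$, and at most its value after I deviates to $\lambda_I^*$. So (9) and its counterpart give

$$
\mathbb E\,c_e\|\lambda_e-\lambda_e^*\|^2\le C\kappa,\qquad e=K,I.
$$

The bound on spending follows. Let $\Delta=\pi_IP_K-\pi_KP_I$. Since $\pi_Ia^*=\pi_Kb^*$, (7) yields

$$
|\dot\Delta+(a^*+b^*)\Delta|\le2|a-a^*|+2|b-b^*|+|E_K|+|E_I|.
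$$

Also $(a^*+b^*)P_S\le\chi+|a-a^*|+|b-b^*|$. As $a^*+b^*\ge1/(C\varepsilon)$, both $\mathbb E\int|\Delta|$ and $\mathbb E\int P_S$ are at most $C\sqrt\kappa$. Now use (4) with

$$
P_K=\pi_K(P_K+P_I)+\Delta,\qquad P_I=\pi_I(P_K+P_I)-\Delta .
$$

**Step 4: proof of (ii).** Let I deviate to the constant policy $(0,s/\varepsilon)$, where $0<s\le1$. Then

$$
\dot P_I\ge bm-(a+b+\bar\mu+\bar\beta BA^2)P_I.\tag{10}
$$

Divide by $P_I+s^2$, integrate, multiply by $\varepsilon$ and use (6). This gives

$$
s\,\mathbb E\int_0^T\frac{dt}{P_I+s^2}\le C\big(1+\kappa+\log(1/s)\big).
$$

Take $s=s_0/(1+\kappa)$ with $s_0\le1$, so that $s(1+\kappa+\log(1/s))\le2\sqrt{s_0}$. Jensen's inequality gives $\mathbb E\int(P_I+s^2)\ge s^2/(C\sqrt{s_0})$. By (5), the expected cost of this deviation is at most

$$
Ts^2/\pi_I^2+\bar m-2\,\mathbb E\int_0^TP_I\le\bar m-s^2,
$$

if $s_0$ is a small enough constant. Hence $\mathbb E\mathcal D\le\bar m-s^2$ in equilibrium. The lower bound is symmetric. ∎

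Part (iii) is proved in Section IV. The next result shows what it depends on.

**Theorem 3 (Role of persuasiveness and foresight).** *Let Assumption 1 hold.*

*(i) If $\beta_K$ and $\beta_I$ equal the same constant, then Theorem 2(i) holds with the bound $Cc^{1/4}$, for all $A$ and $B$.*

*(ii) Suppose that agents are myopic, that is, they minimize only their running cost. Then every mixed equilibrium of the principals satisfies $|\mathbb E\mathcal D|\le\bar m-1/(CB^2)$, for all $A$ and $c\le1$.*

*Proof.* (i) By (2), the net word-of-mouth flow between K and I is zero. By (3), the bound (8) then holds with $\varepsilon$ in place of $\kappa$. Steps 2 and 3 used $\kappa$ only through (8).

(ii) Step 1 did not use the optimality of the agents. Under the deviation of Step 4, myopic agents choose $\alpha_I=1$ and $\alpha_K\le1+\phi_K$. So $A^2$ can be replaced by $1+\phi_K$ in (10). By (6), Step 4 goes through with $B$ in place of $\kappa$. ∎

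## IV. Consensus Regime

Assumptions 1 and 2 hold throughout this section. We construct a cheap random policy that secures almost the full margin for principal K. It wins a large majority by a short advertising blitz at an unpredictable time. It then keeps that majority for a long time by frequent reward pulses. These make it worthwhile for the rival's supporters to talk in order to be converted.

### A. A Priori Estimates

Let $v=B(u_I-u_K)$ be the scaled gain from holding K instead of I. Put $f=1+\phi_K$, $g=1+\phi_I$, and

$$
y_K=f-\beta_KZ_Iv,\qquad y_I=g+\beta_IZ_Kv,\qquad H(y)=\max_{0\le\alpha\le A}\big(\alpha y-\tfrac12\alpha^2\big).
$$

The function $H$ is convex and nondecreasing, $H(0)=0$, and $H(y)\ge\frac12y\min(y,A)$ for $y\ge0$. For $e=K,I$, the control $\alpha_e$ is the projection of $y_e$ on $[0,A]$. Subtracting two equations of (1) gives

$$
-\dot v=BH(y_K)-BH(y_I)-(a+b+\mu)v,\qquad v(T)=0 .
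$$

Since $H(y_e)\le\alpha_ey_e$, we have

$$
BH(y_K)\le Bf\alpha_K-r_Kv,\qquad BH(y_I)\le Bg\alpha_I+r_Iv.
$$

The forward equation gives

$$
\dot p_K\ge-(b+r_K+\mu)p_K,\qquad\dot p_I\ge-(a+r_I+\mu)p_I.
$$

In the product rule the terms $r_ev$ cancel. For any constant $\bar v\ge0$ we obtain

$$
-\partial_t(vp_K)\le p_K\big[Bf\alpha_K-BH(y_I)-av\big]\quad\text{on }\{v>0\},\tag{11}
$$

$$
-\partial_t\big((\bar v-v)p_I\big)\le p_I\big[Bg\alpha_I-BH(y_K)+\bar v(a+b+\mu+r_I)\big]\quad\text{on }\{v<\bar v\}.\tag{12}
$$

Let $G=G_j\cap\{\omega\ge\omega_*\}$ for some $j$ and some $\omega_*>0$, and let $\sigma=\min(1,\underline\beta\omega_*^2)$. We define the *stakes*

$$
U(t)=\int_Gv^+p_K\,dx,\qquad V(t)=\int_Gv^-p_I\,dx .
$$

They measure what the current supporters of each news would lose by being converted.

**Lemma 1.** *The following hold for all policies and every relaxed GGNE.*

*(a) If $f\le F$ and $a\ge a_0>0$, then*
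$$
U(t)^3\le\Big(\frac{2F}{\sigma A}\Big)^3+\frac{2B}{\sigma^2}\int_t^Tf(s)^2e^{-3a_0(s-t)}ds .
$$

*(b) For disjoint intervals $[t_k,t_k']\subset[0,T]$,*
$$
\sum_k\big((V(t_k')-V(t_k)-1)^+\big)^2\le B\|g\|^2/\sigma^2 .
$$

*Proof.* Let $X=\int_G\alpha_Kp_K$ and $Y=\int_G\alpha_Ip_I$. On $G\cap\{v>0\}$ we have $y_I\ge\sigma Xv$, and on $G\cap\{v<0\}$ we have $y_K\ge\sigma Yv^-$. Integrate (11), and (12) with $\bar v=0$. Jensen's inequality applies to measures of mass at most one because $H(0)=0$. It gives

$$
-\dot U\le B\big[fX-H(\sigma XU)\big]-aU,\qquad-\dot V\le B\big[gY-H(\sigma YV)\big].
$$

(a) Suppose that $U\ge U_*:=2F/(\sigma A)$. If $\sigma XU\ge A$, then $H(\sigma XU)\ge\sigma XUA/2\ge fX$. Otherwise

$$
fX-H(\sigma XU)=fX-\tfrac12\sigma^2X^2U^2\le f^2/(2\sigma^2U^2).
$$

In both cases,

$$
-\tfrac d{dt}U^3\le2Bf^2/\sigma^2-3a_0(U^3-U_*^3).
$$

Apply Grönwall's inequality to $(U^3-U_*^3)^+$, backward from $U(T)=0$.

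(b) Suppose that $V\ge1$. Since $Y\le A$ and $\sigma\le1$, we have $\min(\sigma YV,A)\ge\sigma Y$. Hence

$$
gY-H(\sigma YV)\le gY-\tfrac12\sigma^2Y^2V\le g^2/(2\sigma^2V).
$$

So $\hat V=\max(V,1)$ satisfies $-\frac d{dt}\hat V^2\le Bg^2/\sigma^2$. As $\hat V(T)=1\le\hat V(0)$, the total increase of $\hat V^2$ is at most its total decrease, and so at most $B\|g\|^2/\sigma^2$. The $k$-th term of the sum is at most $(\hat V(t_k')^2-\hat V(t_k)^2)^+$. ∎

Part (a) will show that a large majority of rewarded agents cannot all fall silent. Part (b) says that building up a stake for the rival's supporters costs the rival the square of its size.

### B. The Winning Policy

Let $L\ge3$ be an integer, and assume that

$$
\kappa\ge3L^{10},\qquad\varepsilon\le L^{-34}.\tag{13}
$$

Define

$$
\tau=\frac{\varepsilon}{L^3},\qquad\ell=\frac{L^7}{BA^2},\qquad F=A\sqrt{\frac{B}{\varepsilon L^{11}}},\qquad a_0=\frac1{\varepsilon L},\qquad\Pi=BFA\ell .
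$$

Then

$$
\ell\le\tau/3,\qquad F/A\ge L^{11},\qquad F^2\ell/\tau=1/(\varepsilon^2L),\qquad\Pi^2=BL^3/\varepsilon.\tag{14}
$$

We define the policy on the real line and restrict it to $[0,T]$.

**Rewards.** The $k$-th *period* is $[k\tau,(k+1)\tau]$, and its *pulse* is $J_k=[k\tau,k\tau+\ell]$. Let $\phi_K=F-1$ on the pulses and $\phi_K=0$ at distance at least $\ell$ from them. Interpolate linearly in between.

**Advertising.** Group the periods into consecutive *slots* of $L^2$ periods, so that a slot has length $\varepsilon/L$. Draw a phase $z$ uniformly from $\{1,\dots,L^3\}$. The slots with index congruent to $z$ modulo $L^3$ are the *blitzes*. Let $a=(L\log L)/\varepsilon$ on the blitzes and $a=a_0$ at distance at least $\varepsilon/L$ from them. Interpolate linearly in between. A *cycle* runs from the start of one blitz to the start of the next, and has length $\varepsilon L^2$.

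Call this policy $\lambda^z$. Its values and slopes are at most $(AB/\varepsilon)^3$, so it is admissible. Writing $\mathbb E_z$ for the average over $z$, we get from (14)

$$
\mathbb E_z\,c_K\|\lambda^z\|^2\le C(\log L)^2/L.\tag{15}
$$

**Proposition 1.** *For each sufficiently small $\theta>0$ there is a constant $C_\theta$, depending only on $\theta$ and the data, with the following property. Let $L\ge C_\theta$ and assume (13). For every policy $\lambda_I$ and every choice of a relaxed GGNE for each pair $(\lambda^z,\lambda_I)$,*

$$
\mathbb E_z\int_0^T(P_I+P_S)\,dt\le C\theta+C_\theta\,\frac{1+\varepsilon^2\|\lambda_I\|^2}{L}.
$$

*Proof.* Choose $\omega_0>0$ so that each *core* $G_j\cap\{\omega\ge\omega_0\}$ has positive measure. Choose $m_0>0$ so that the integral of $m^x(t)$ over each core is at least $4m_0$ for all $t$. This is possible because $m^x(t)\ge e^{-\bar\mu T}(1-p_0^x(R))$. Put

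$$
\sigma_0=\min(1,\underline\beta\omega_0^2),\qquad\theta_0=m_0\min\big(1,\sigma_0/(8\bar\beta)\big),\qquad\rho=\bar\beta/\underline\beta .
$$

Let $\theta\le\theta_0/(4\rho)$. Choose $\omega_1>0$ so that $\Omega=\{\omega\ge\omega_1\}$ has measure at least $1-\theta$. Below, $C_\theta$ may change from line to line, and $L$ is large in terms of $\theta$ and the data.

Since $a\ge a_0$, we have $P_S(t)\le e^{-a_0t}+\bar\eta\varepsilon L$. So $\int P_S\le C/L$, and $P_S\le m_0$ for $t\ge\varepsilon L^2$.

**Step 1: a large majority keeps talking.** By (14), the mean of $f^2$ over a period is at most $4/(\varepsilon^2L)$. Since $f$ is periodic and $a_0\tau\le1$,

$$
B\int_t^Tf^2e^{-3a_0(s-t)}ds\le CB/\varepsilon .
$$

On the other hand, (13) gives $(F/A)^3\ge L^{1/2}B/\varepsilon$. By Lemma 1(a), on each core $U\le4F/(\sigma_0A)$ at all times.

Consider a time $t\ge\varepsilon L^2$ in a pulse, with $P_I(t)\le\theta_0$. By (4), each core carries K-mass at least $2m_0$. By Markov's inequality, at least $m_0$ of this mass has $v\le4F/(\sigma_0Am_0)$. For every consistent $\xi$ we have $Z_I\le A\theta_0$. So these agents have $y_K\ge F/2\ge A$, and they choose $\alpha_K=A$.

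Set $\zeta=\omega_0\omega_1m_0$ and $\bar v=1/(\underline\beta\zeta)$. By Assumption 2(ii), at such a time

$$
Z_K\ge\zeta A\ \text{ on }\Omega,\qquad\text{and hence}\qquad\alpha_I=A\ \text{ on }\Omega\cap\{v\ge\bar v\}.\tag{16}
$$

**Step 2: conversations favor K.** Let $\tilde P=\underline\beta\int p_I/\beta_K\,dx$, so that $\tilde P\le P_I\le\rho\tilde P$. By (2) and Assumption 2(i),

$$
\frac{d\tilde P}{dt}\le-\gamma\underline\beta B\int\alpha_Ip_IZ_K\,dx-a\tilde P+b+\chi.\tag{17}
$$

**Step 3: a pulse restores the majority.** Let $V_j$ be the stake $V$ of $G_j\cap\Omega$. For each period contained in $[0,T]$, put

$$
D_k=\sum_{j=1}^n\big(V_j(k\tau+\ell)-V_j(k\tau)-1\big)^++\Big(B\int_{J_k}g^2\Big)^{1/2}.
$$

Lemma 1(b) gives

$$
\sum_kD_k^2\le C_\theta B\|g\|^2.\tag{18}
$$

Consider a period contained in $[\varepsilon L^2,T]$ on which $\int(b+\chi)\le\theta$, and suppose that $\tilde P(k\tau)\le3\theta$. By (17), $P_I\le4\rho\theta\le\theta_0$ throughout the period. So (16) holds on $J_k$.

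Let $Y=\int_\Omega\alpha_Ip_I\,dx$. Integrating (17) over $J_k$ gives

$$
BA\int_{J_k}Y\,dt\le C_\theta.\tag{19}
$$

Since $Y\le A$, the Cauchy–Schwarz inequality then gives $B\int_{J_k}gY\le C_\theta D_k$.

Next we bound $N(t)=\int_\Omega p_I\mathbf 1_{v<\bar v}\,dx$, the mass of the rival's supporters who may refuse to talk. During the pulse, on $\{v<\bar v\}$, we have $y_K\ge F-\bar\beta A\bar v\ge F/2$. Hence $H(y_K)\ge FA/4$ there. Put $\tilde V=\int_\Omega(\bar v-v)^+p_I\,dx$ and integrate (12) over $\Omega\times J_k$:

$$
\frac{BFA}4\int_{J_k}N\le\tilde V(k\tau+\ell)-\tilde V(k\tau)+B\int_{J_k}gY+\bar v\int_{J_k}\big(a+b+\bar\mu+\bar\beta BAY\big).
$$

We have $0\le\tilde V-\sum_jV_j\le\bar v$, so the increment of $\tilde V$ is at most $\bar v+n+D_k$. Also $\int_{J_k}a\le1$ and $\int_{J_k}b\le\theta$. With (19), the right-hand side is at most $C_\theta(1+D_k)$.

By (16), $P_I\le\theta+Y/A+N$ on $J_k$. Averaging over the pulse and using $BA^2\ell=L^7$, we find a constant $C_\theta'$ such that

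$$
\frac1\ell\int_{J_k}P_I\,dt\le\theta+C_\theta'\Big(\frac1{L^7}+\frac{1+D_k}{\Pi}\Big).\tag{20}
$$

Call a period in $[\varepsilon L^2,T]$ *good* if $\int(b+\chi)\le\theta$ on it and $D_k\le\theta\Pi/(2C_\theta')$. For a good period and large $L$, the right-hand side of (20) is at most $2\theta$. Then $\tilde P\le2\theta$ at some time in the pulse, and by (17) it gains at most $\theta$ in the rest of the period. So for a good period,

$$
\tilde P(k\tau)\le3\theta\quad\Longrightarrow\quad P_I\le4\rho\theta\text{ on the period, and }\tilde P((k+1)\tau)\le3\theta.\tag{21}
$$

**Step 4: most cycles are won.** Call a cycle contained in $[\varepsilon L^2,T]$ *good* if all its periods are good and $\int(b+\chi)\le\theta$ on its blitz. The integral of $a$ over a blitz is $\log L$. So in a good cycle, (17) gives $\tilde P\le1/L+\theta\le3\theta$ at the end of the blitz. By (21) and induction, $P_I\le4\rho\theta$ for the rest of the cycle.

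Each cycle in $[\varepsilon L^2,T]$ that is not good contains one of the following.

- A period or blitz with $\int\chi>\theta/2$. By (3), there are at most $C_\theta$ of these.
- A period with $\int b>\theta/2$. By the Cauchy–Schwarz inequality, there are at most $C_\theta\varepsilon L^{-3}\|b\|^2$ of these.
- A period with $D_k>\theta\Pi/(2C_\theta')$. By (14) and (18), there are at most $C_\theta\varepsilon L^{-3}\|g\|^2$ of these.
- A blitz with $\int b>\theta/2$. Each slot is a blitz with probability $L^{-3}$, and $b$ does not depend on $z$. So their expected number is at most $C_\theta L^{-3}\|b\|$.

Multiplying by the cycle length $\varepsilon L^2$, the expected duration of these cycles is at most

$$
C_\theta\Big(\varepsilon L^2+\frac{\varepsilon^2\|b\|^2+\varepsilon^2\|g\|^2+\varepsilon\|b\|}{L}\Big)\le C_\theta\,\frac{1+\varepsilon^2\|\lambda_I\|^2}{L}.
$$

The blitzes of good cycles last at most $T/L^3$ in total. The time not covered by cycles contained in $[\varepsilon L^2,T]$ is at most $3\varepsilon L^2$. At all other times $P_I\le4\rho\theta$. ∎

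### C. Proof of Theorem 2(iii)

Let principal K deviate to $\lambda^z$, with $z$ independent of her rival's policy. This cannot lower her expected cost. By (5), (6), (15) and Proposition 1, the equilibrium satisfies

$$
\mathbb E\mathcal S_K+(\bar m-\mathbb E\mathcal D)\le C\frac{(\log L)^2}{L}+C\theta+\frac{C_\theta}{L}.
$$

Principal I can deviate to the zero policy and pay at most $\bar m$. Hence $\mathbb E\mathcal S_I\le\bar m-\mathbb E\mathcal D$. Choose first $\theta$ and then $L$ so that the right-hand side of the display is at most $\delta/2$. The claim follows with $\kappa_0=3L^{10}$ and $c_0=L^{-68}$. ∎

## V. Applications

We return to the two networks of [8], with two principals, equal costs and $B=1$. The policy bounds are loose as in Assumption 1(ii), and $c\to0$.

**Power-law graphon.** Here $w(x,y)=xy$ and $\beta_K=\beta_I$ is constant. By Theorem 3(i), the interested population splits evenly, whatever the cap $A$. This conclusion is fragile. If $\beta_I$ is raised by any fixed percentage and $Ac^{1/4}\to\infty$, then Theorem 2(iii) applies and news K takes over.

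**Age groups.** In the calibrated example, $w\ge0.7$ and $\beta_I\ge1.47\,\beta_K$ in all four groups, so Assumption 2 holds. If $Ac^{1/4}\to0$, the interested population splits evenly and each principal spends $\bar m/4$ in the limit. This gives a rigorous counterpart of the division reported in [8]. If $Ac^{1/4}\to\infty$, then on the same network and with the same coefficients, news K takes over and both principals spend almost nothing. With myopic agents it would not take over.

These statements are asymptotic, and the constants in Theorem 2(iii) are large. They do not contradict the computations of [8], which use fixed parameters and a bounded grid of policies.

## VI. Conclusion and Future Work

We have shown that competition between principals need not divide a rational population. Under Assumptions 1 and 2 and with cheap regulation, the more persuasive news takes over exactly when $BA^2\sqrt c\to\infty$. When this quantity tends to zero, the shares are those of a contest decided by costs. For $B=1$ the takeover requires foresight: the winning policy works because the rival's supporters choose to talk in order to reach a better-paid state.

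Several questions remain open. We do not identify the limiting shares when $\kappa$ tends to a positive constant. The consensus proof does not cover bipartite graphons or unequal rates $\mu_K\ne\mu_I$. It also uses a random blitz time, and we do not know whether pure equilibria exist above the threshold.
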